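# On the Continuity of Mean-Deviation Objectives in Stochastic Integer Programming: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the structural theorem of Märkert and Schultz on two-stage stochastic integer programs with central deviation, semideviation, or expected excess as risk term. The setting is theirs: random right-hand side, rational recourse matrices, complete and sufficiently expensive recourse, and risk weights for which the objective is monotone. On any uniformly integrable set of distributions with the topology of weak convergence, the objective is jointly lower semicontinuous in decision and distribution. It is continuous wherever the discontinuities of the recourse cost have probability zero. The proof writes the value function locally as a minimum of finitely many translates of one convex function, and then encloses the model between models with Lipschitz recourse cost.

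**Key Words.** Stochastic integer programming, mean-risk models, value function, stability.

**AMS subject classifications.** 90C15, 90C11, 90C31.

## 1 Introduction

We consider the mean-risk stochastic integer program

$$\min\{Q(x,\mu):x\in X\},\qquad Q(x,\mu):=Q_{\mathbb E}(x,\mu)+\alpha\, Q_{\mathcal R}(x,\mu), \tag{1}$$

where

$$Q_{\mathbb E}(x,\mu):=\int_{\mathbb R^s} f(x,z)\,\mu(dz),\qquad f(x,z):=c^\top x+\Phi(z-Tx), \tag{2}$$

and

$$\Phi(t):=\inf\{q^\top y+q'^\top y' : Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar m},\ y'\in\mathbb R_+^{m'}\}. \tag{3}$$

The matrices $W,W'$ have rational entries. The set $X\subseteq\mathbb R^m$ is nonempty and closed, for instance a polyhedron intersected with integrality constraints. The distribution $\mu$ of the right-hand side $z$ lies in the set $\mathcal P(\mathbb R^s)$ of Borel probability measures. Norms are Euclidean. The usual assumptions are:

(A1) (complete recourse) $W(\mathbb Z_+^{\bar m})+W'(\mathbb R_+^{m'})=\mathbb R^s$;

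(A2) (sufficiently expensive recourse) some $u\in\mathbb R^s$ satisfies $W^\top u\le q$ and $W'^\top u\le q'$;

(A3) (finite first moment) $\int\|z\|\,\mu(dz)<\infty$.

Under (A1) and (A2) the infimum in (3) is attained [9], but we shall not need this.

Throughout, $Q_{\mathcal R}$ and $\alpha$ are chosen in one of three ways, called central deviation, semideviation, and expected excess of a target $\eta\in\mathbb R$:

$$Q_{\mathcal R}(x,\mu)=\int|f(x,z)-Q_{\mathbb E}(x,\mu)|\,\mu(dz),\qquad 0\le\alpha\le\tfrac12, \tag{4}$$

$$Q_{\mathcal R}(x,\mu)=\int\max\{f(x,z)-Q_{\mathbb E}(x,\mu),0\}\,\mu(dz),\qquad 0\le\alpha\le1, \tag{5}$$

$$Q_{\mathcal R}(x,\mu)=\int\max\{f(x,z)-\eta,0\}\,\mu(dz),\qquad \alpha\ge0. \tag{6}$$

The main structural result of Märkert and Schultz [8, Corollary 3.5], restated as Corollary 3.2 below, has three parts: lower semicontinuity of $Q$ in $x$, a criterion for continuity in $x$, and a criterion for joint continuity in $(x,\mu)$. They are proved separately, by Fatou's lemma, by dominated convergence, and by Rubin's theorem on image measures combined with a uniform integrability estimate. Each part calls on the corresponding theorem of Schultz [13] about $Q_{\mathbb E}$. All of them rest on the structure theory of $\Phi$ due to Blair and Jeroslow [5] and Bank and Mandel [2].

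The closest later work is that of Claus, Krätschmer and Schultz [6]. They prove joint continuity for monotone, convex, law-invariant risk functionals on locally uniformly integrating sets of measures, a wider class of models than ours. Their argument passes through $\psi$-weak topologies and the continuity of risk functionals in these topologies, and it again quotes [2, 5] for the properties of $\Phi$. For expectation functionals with discontinuous integrands and varying measures, see [1, 7].

The aim of this note is to obtain all three parts from one elementary argument, with the required facts about $\Phi$ proved along the way. There are two steps. First, moving the integer part of $y'$ into the integer variables gives a formula for $\Phi$ from which these facts can be read off. Second, $\Phi$ lies between Lipschitz functions. The objectives built from these functions are jointly continuous and, by monotonicity, enclose $Q$. Apart from the definition of weak convergence, the proof uses only dominated convergence and the continuity of a convex function in the interior of its domain. It also gives slightly more than [8], namely lower semicontinuity jointly in $(x,\mu)$.

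The individual devices are classical. Splitting variables into integer and fractional parts is familiar from proofs of Meyer's theorem [9], and Blair [4] gives a finer reduction of mixed-integer to pure integer value functions. The Lipschitz functions are the Pasch–Hausdorff envelopes [12, Example 9.11]. Such approximations are standard in proofs of the portmanteau theorem, and they are applied to expectation functionals in [7]. Monotonicity and uniform integrability already serve as hypotheses in [6]. Our contribution is the combination of these devices into a short, complete proof.

## 2 Prerequisites

We begin with the value function. The following facts are known [2, 5]; we derive them all from the identity (7).

**Proposition 2.1** *Assume (A1), (A2). Then*

(i) *$\Phi$ is real-valued and lower semicontinuous;*

(ii) *there is a constant $C\ge0$ with $|\Phi(t)-\Phi(t')|\le C(1+\|t-t'\|)$ for all $t,t'\in\mathbb R^s$;*

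(iii) *the discontinuity points of $\Phi$ form a Lebesgue null set.*

**Proof:** By (A1) the problem in (3) is feasible, and by (A2) each feasible point costs at least $u^\top t$. So $\Phi$ is real-valued and $\Phi(0)\ge0$. Adding feasible points shows that $\Phi(t+t')\le\Phi(t)+\Phi(t')$.

Let $d\geq 1$ be a common denominator of the entries of $W$ and $W'$. Put $\Lambda:=d^{-1}\mathbb Z^s$, $B:=[0,1]^{m'}$, and

$$\psi(v):=\min\{q'^\top r: W'r=v,\ r\in B\},$$

with $\psi=+\infty$ outside the polytope $\Pi:=W'(B)$. The function $\psi$ is convex and is bounded on $\Pi$. It is lower semicontinuous, because $\{\psi\le a\}$ is the image under $W'$ of the compact set $\{r\in B:q'^\top r\le a\}$. We claim that

$$\Phi(t)=\inf_{\ell\in\Lambda}\{\Phi(\ell)+\psi(t-\ell)\}. \tag{7}$$

The inequality "$\le$" follows from subadditivity and $\Phi\le\psi$. For "$\ge$", let $(y,y')$ be feasible for $t$, and write $y'=w+r$ with $w\in\mathbb Z_+^{m'}$ and $r\in B$. Then $\ell:=Wy+W'w\in\Lambda$ and $W'r=t-\ell$. Hence the cost of $(y,y')$ is

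$$(q^\top y+q'^\top w)+q'^\top r\ \ge\ \Phi(\ell)+\psi(t-\ell).$$

Since $\Pi$ is bounded, only finitely many terms in (7) take a finite value on a given ball. On that ball, $\Phi$ is thus the minimum of finitely many functions $\Phi(\ell)+\psi(\cdot-\ell)$. Hence $\Phi$ is lower semicontinuous, which gives (i). As $\Phi$ is finite and $\psi$ is bounded on $\Pi$, it also follows that $\Phi$ is bounded on every ball.

The convex function $\psi$ is continuous in the interior of $\Pi$ and equals $+\infty$ on the open complement of $\Pi$. So $\Phi$ is continuous at every point outside the null set $\Lambda+\operatorname{bd}\Pi$. This is (iii).

For (ii), put $C:=\sup_{\|v\|\le1}\Phi(v)$ and $n:=\lfloor\|t-t'\|\rfloor+1$. Subadditivity yields

$$\Phi(t)-\Phi(t')\le n\,\Phi\big((t-t')/n\big)\le C(1+\|t-t'\|),$$

and $t,t'$ may be interchanged. $\square$

For integers $k>C$, define the lower and upper envelopes

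$$\Phi_k^-(t):=\inf_{v\in\mathbb R^s}\{\Phi(v)+k\|t-v\|\},\qquad \Phi_k^+(t):=\sup_{v\in\mathbb R^s}\{\Phi(v)-k\|t-v\|\}.$$

**Lemma 2.2** *Assume (A1), (A2). The functions $\Phi_k^\pm$ are Lipschitz, and*

$$\Phi-C\le\Phi_k^-\le\Phi\le\Phi_k^+\le\Phi+C.$$

*As $k\to\infty$, we have $\Phi_k^-(t)\to\Phi(t)$ for every $t$, and $\Phi_k^+(t)\to\Phi(t)$ for every $t$ at which $\Phi$ is continuous.*

**Proof:** By Proposition 2.1(ii),

$$\Phi(v)+k\|t-v\|\ \ge\ \Phi(t)-C+(k-C)\|t-v\|.$$

Together with the choice $v=t$, this gives $\Phi-C\le\Phi_k^-\le\Phi$. As a real-valued infimum of $k$-Lipschitz functions, $\Phi_k^-$ is $k$-Lipschitz. The same inequality shows that any $v$ with $\|t-v\|>C/(k-C)$ gives a larger value than $v=t$. Therefore

$$\Phi_k^-(t)\ge\inf\{\Phi(v):\|t-v\|\le C/(k-C)\},$$

and lower semicontinuity at $t$ implies $\Phi_k^-(t)\to\Phi(t)$. For $\Phi_k^+$, apply this argument to $-\Phi$, which obeys the same estimate and is lower semicontinuous wherever $\Phi$ is continuous. $\square$

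Subsets of $\mathcal P(\mathbb R^s)$ carry the topology of weak convergence [3], the coarsest one in which $\nu\mapsto\int h\,d\nu$ is continuous for all bounded continuous $h$. We call $\mathcal M\subseteq\mathcal P(\mathbb R^s)$ *uniformly integrable* if

$$\lim_{\rho\to\infty}\ \sup_{\nu\in\mathcal M}\int\max\{\|z\|-\rho,0\}\,\nu(dz)=0. \tag{8}$$

The members of such a set have finite first moments. Two examples matter here. One is $\{\mu\}$ with $\mu$ satisfying (A3), by dominated convergence. The other is

$$\Delta_{p,K}(\mathbb R^s):=\Big\{\nu\in\mathcal P(\mathbb R^s):\int\|z\|^p\,\nu(dz)\le K\Big\},\qquad p>1,\ K>0,$$

because the integrand in (8) is at most $\rho^{1-p}\|z\|^p$.

**Lemma 2.3** *Let $\mathcal M$ be uniformly integrable and let $F:\mathbb R^n\times\mathbb R^s\to\mathbb R$ be Lipschitz. Then $(\xi,\nu)\mapsto\int F(\xi,z)\,\nu(dz)$ is continuous on $\mathbb R^n\times\mathcal M$.*

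**Proof:** The integral is Lipschitz in $\xi$, uniformly in $\nu$, so we may fix $\xi$. Let $\pi_\rho$ be the projection onto the ball $\{\|z\|\le\rho\}$. Since $F(\xi,\pi_\rho(\cdot))$ is bounded and continuous, its integral is continuous in $\nu$. Moreover,

$$|F(\xi,z)-F(\xi,\pi_\rho(z))|\le\operatorname{Lip}(F)\max\{\|z\|-\rho,0\}.$$

By (8), the function $\nu\mapsto\int F(\xi,z)\,\nu(dz)$ is therefore a uniform limit of continuous functions on $\mathcal M$. $\square$

## 3 Structural Properties

Define $H:\mathbb R^2\to\mathbb R$ by

$$H(a,b):=\begin{cases}(1-2\alpha)a+2\alpha\max\{a,b\}&\text{in case (4)},\\ (1-\alpha)a+\alpha\max\{a,b\}&\text{in case (5)},\\ a+\alpha\max\{a-\eta,0\}&\text{in case (6)}.\end{cases}$$

For the stated values of $\alpha$, this function is nondecreasing in each argument. It also satisfies $|H(a,b)-H(a',b')|\le L(|a-a'|+|b-b'|)$ for some constant $L$.

Let $g:\mathbb R^s\to\mathbb R$ be a Borel function of at most linear growth, and let $\nu$ have a finite first moment. We form the model with recourse cost $g$:

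$$\begin{aligned}f^g(x,z)&:=c^\top x+g(z-Tx),\qquad Q^g_{\mathbb E}(x,\nu):=\int f^g(x,z)\,\nu(dz),\\ Q^g(x,\nu)&:=\int H\big(f^g(x,z),Q^g_{\mathbb E}(x,\nu)\big)\,\nu(dz).\end{aligned} \tag{9}$$

Both integrals are finite, as their integrands grow at most linearly in $z$. Under (A1) and (A2), Proposition 2.1 and Lemma 2.2 allow $g=\Phi$ and $g=\Phi_k^\pm$. Integrating the identities

$$|a-b|=2\max\{a,b\}-a-b,\qquad \max\{a-b,0\}=\max\{a,b\}-b$$

with $a=f(x,z)$ and $b=Q_{\mathbb E}(x,\nu)$ shows that $Q^\Phi=Q$ in cases (4) and (5). In case (6) this holds by definition. The rewriting is that of [8]; for the monotonicity of mean-semideviation models see also [10].

Finally, put

$$E(x):=\{z\in\mathbb R^s:\Phi\text{ is discontinuous at }z-Tx\}.$$

If $\mu$ has a density, then $\mu(E(x))=0$ for all $x$, by Proposition 2.1(iii).

**Proposition 3.1** *Assume (A1), (A2), let $Q$ be given by one of (4)–(6), and let $\mathcal M$ be uniformly integrable. Then $Q:\mathbb R^m\times\mathcal M\to\mathbb R$ is lower semicontinuous. It is continuous at each $(x,\mu)$ with $\mu(E(x))=0$.*

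**Proof:** Write $Q_k^\pm$ for $Q^g$ with $g=\Phi_k^\pm$. Raising $g$ raises both arguments of $H$ in (9), so

$$Q_k^-\le Q\le Q_k^+ .$$

The functions $Q_k^\pm$ are continuous on $\mathbb R^m\times\mathcal M$. Indeed, $g=\Phi_k^\pm$ is Lipschitz, and hence so are $f^g(x,z)$ and $H(f^g(x,z),b)$. By Lemma 2.3 their integrals are continuous in $(x,\nu)$ and in $(x,b,\nu)$, respectively. Substituting the first integral for $b$ in the second gives $Q^g$.

Now fix $(x,\mu)$. The Lipschitz estimate for $H$ yields

$$|Q_k^\pm(x,\mu)-Q(x,\mu)|\le2L\int|\Phi_k^\pm(z-Tx)-\Phi(z-Tx)|\,\mu(dz).$$

By Lemma 2.2 the integrand is at most $C$. It tends to zero for all $z$ in the case of $\Phi_k^-$, and for all $z\notin E(x)$ in the case of $\Phi_k^+$.

Dominated convergence therefore gives $Q=\sup_kQ_k^-$, and a supremum of continuous functions is lower semicontinuous. If $\mu(E(x))=0$, it also gives

$$\limsup_{(x',\nu)\to(x,\mu)}Q(x',\nu)\ \le\ \inf_kQ_k^+(x,\mu)=Q(x,\mu). \qquad\square$$

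The choices $\mathcal M=\{\mu\}$ and $\mathcal M=\Delta_{p,K}(\mathbb R^s)$ yield [8, Corollary 3.5] in full.

**Corollary 3.2** *Assume (A1), (A2), and let $Q$ be given by one of (4)–(6).*

(i) *Under (A3), the function $Q(\cdot,\mu)$ is real-valued and lower semicontinuous on $\mathbb R^m$.*

(ii) *Under (A3), it is continuous at every $x$ with $\mu(E(x))=0$.*

(iii) *For $p>1$ and $K>0$, the function $Q:\mathbb R^m\times\Delta_{p,K}(\mathbb R^s)\to\mathbb R$ is continuous at every $(x,\mu)$ with $\mu(E(x))=0$.*

We finish with the consequence for stability. For an open set $V\subseteq\mathbb R^m$ let

$$\varphi_V(\nu):=\inf_{x\in X\cap\operatorname{cl}V}Q(x,\nu),\qquad \Psi_V(\nu):=\{x\in X\cap\operatorname{cl}V:Q(x,\nu)=\varphi_V(\nu)\}.$$

Following Robinson [11], we call $\Psi_V(\nu)$ a complete local minimizing (CLM) set with respect to $V$ if it is nonempty and contained in $V$.

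**Proposition 3.3** *Under the assumptions of Proposition 3.1, let $\mu\in\mathcal M$, let $V$ be bounded and open, and let $\Psi_V(\mu)$ be a CLM set with respect to $V$. Suppose that $\mu(E(x^*))=0$ for at least one $x^*\in\Psi_V(\mu)$. Then*

(i) *$\varphi_V:\mathcal M\to\mathbb R$ is continuous at $\mu$;*

(ii) *for each open $\mathcal O\supseteq\Psi_V(\mu)$, we have $\Psi_V(\nu)\subseteq\mathcal O$ for all $\nu\in\mathcal M$ in some neighborhood of $\mu$;*

(iii) *$\Psi_V(\nu)$ is a CLM set with respect to $V$ for all $\nu\in\mathcal M$ in some neighborhood of $\mu$.*

**Proof:** We use the standard compactness argument of Berge. The set $S:=X\cap\operatorname{cl}V$ is nonempty and compact, so lower semicontinuity gives $\Psi_V(\nu)\ne\emptyset$ for all $\nu\in\mathcal M$. Weak convergence is metrizable [3], so it suffices to consider sequences.

Let $\mu_n\to\mu$ in $\mathcal M$ and $x_n\in\Psi_V(\mu_n)$. Every subsequence has a further subsequence on which $x_n$ converges to some $\bar x\in S$. Along it, Proposition 3.1 gives

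$$\varphi_V(\mu)\le Q(\bar x,\mu)\le\liminf_n\varphi_V(\mu_n)\le\limsup_n\varphi_V(\mu_n)\le\lim_nQ(x^*,\mu_n)=\varphi_V(\mu).$$

This proves (i), and it shows that all cluster points of $(x_n)$ lie in $\Psi_V(\mu)$. If (ii) failed, we could choose all $x_n$ in the compact set $S\setminus\mathcal O$, a contradiction. Statement (iii) follows from (ii) with $\mathcal O=V$. $\square$

When $\mathcal M=\Delta_{p,K}(\mathbb R^s)$ and $\mu$ has a density, this is [8, Proposition 3.6]. Joint lower semicontinuity is what allows the null-set condition to be imposed at a single minimizer.
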